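# A note on the degree test for generalised linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed, convex, pointed cone with nonempty interior in $R^n$. The generalised linear complementarity problem asks for $z\in S$ with $Az-q\in S^*$ and $\langle Az-q,z\rangle=0$. Parida and Sahoo proved that it is solvable for all $q$ when $A$ is a $J$-matrix (an $R_0$-matrix) that passes a test with one interior vector of $S^*$. Their test forces the degree of $A$ to be one, and any nonzero degree is known to suffice. We show that this improved condition is not necessary on any such cone with $n\ge4$: there is an open set of $J$-matrices of degree zero having at least two solutions for every $q\ne0$. For $n=3$ such an open set exists on a pentagonal cone, but not on the Lorentz cone. We also prove that the degrees which occur on every such cone in $R^n$ are exactly the integers from $-\lfloor n/2\rfloor$ to $\lceil n/2\rceil$.

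## 1. Introduction

For an $n\times n$ matrix $A$, a vector $q$ and a closed, convex cone $S$ with dual cone $S^*$, we consider the system

$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0. \tag{1.1}$$

Parida and Sahoo [9] call $A$ a $J$-matrix if zero is the only solution for $q=0$. The usual name today is $R_0$-matrix. They have proved, for pointed $S$, that (1.1) is solvable for all $q$ if $A\in J$ and zero is also the only solution for some $q\in-\operatorname{int}S^*$; compare Karamardian [6]. The second hypothesis cannot simply be omitted, as $A=-I$ shows.

Degree theory gives a stronger theorem. Every $J$-matrix has an integer degree, the hypothesis of [9] makes it one, and any nonzero value implies solvability for all $q$. See Howe and Stone [5] and Gowda [4] for the orthant, Facchinei and Pang [3] for general cones, and Chi, Gowda and Tao [1] for a recent extension. For the class of bidiagonal southwest matrices on the orthant, which includes all matrices of order two, Pratihar, Gowda and Sivakumar [10] have shown that this condition is also necessary.

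On larger orthants it is not necessary. Howe has found a matrix of order four and degree zero for which (1.1) is always solvable; see [2, Chapter 6] and Sridhar's survey [13]. Morris [8] and Stewart [14] have constructed matrices of exponentially large degree. These examples, the closest earlier work known to us, depend on the faces of the orthant. The theorem of [9], however, asks nothing about faces. It is natural to ask whether its degree form becomes exact on some other cone, and how few degrees a cone can admit.

In this note we answer these questions for proper cones, that is, closed, convex, pointed cones with nonempty interior.

(i) Every proper cone of dimension $n\ge4$ carries an open set of $J$-matrices of degree zero for which (1.1) has at least two solutions whenever $q\neq0$ (Theorem 4.1).

(ii) The bound $n\ge 4$ is best possible. In dimension three such an open set exists on a pentagonal cone, but not on the Lorentz cone (Theorems 4.2 and 4.3).

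(iii) Every proper cone in $R^n$ admits all degrees from $-\lfloor n/2\rfloor$ to $\lceil n/2\rceil$, and the Lorentz cone admits no others (Theorem 5.1).

No smoothness, symmetry or polyhedrality is assumed in (i) or in the first half of (iii). The only geometric ingredient is a small cap at an exposed point of a base of the cone. The Lorentz cone is used only to show sharpness. There we rely on the familiar reduction to eigenvectors, as in Seeger and Torki [12].

## 2. Notations and definitions

From now on $S$ is proper, $S^*=\{w:\langle z,w\rangle\ge0\text{ for all }z\in S\}$, and $e_1,\dots,e_n$ are the coordinate vectors. Put

$$N=N(S)=\{(z,w)\in S\times S^*:\langle z,w\rangle=0\},\qquad F_A(z,w)=Az-w .$$

Then (1.1) is the equation $F_A=q$ on $N$, which we call the problem $(A,q)$. The matrix $A$ belongs to $J=J(S)$ exactly when $F_A$ vanishes only at the origin. We identify $N$ with $R^n$ by the homeomorphism $u=z-w$. Its inverse is given by $z=\Pi_S(u)$, where $\Pi_S$ is the metric projection.

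Let $\Phi:N\to R^n$ be continuous. A *block* of the equation $\Phi=q$ is a compact, relatively open subset of its solution set. The *index* of a block is the Brouwer degree of $\Phi$ at $q$ on an isolating neighbourhood. We use these standard properties [3, 7].

(a) The index is additive, and a block of nonzero index is nonempty.

(b) Consider a continuous family $\Phi_s=q_s$, $0\le s\le1$. If a set of solutions $(s,z,w)$ is compact and open in the set of all solutions, then its slices have equal indices. Also, a block persists with the same index under small perturbations of the equation.

(c) If $\Phi$ is positively homogeneous and vanishes only at the origin, then all its fibres are compact and have the same index, denoted by $\deg\Phi$.

For $A\in J$ we write $\deg A=\deg F_A$. The set $J$ is open, and the degree is locally constant on it.

A solution $(0,w)$ with $w\in\operatorname{int}S^*$ has index $1$. A solution $(z,0)$ with $z\in\operatorname{int}S$ has index $\operatorname{sgn}\det A$ if $A$ is nonsingular. Suppose that $S$ is polyhedral and that $z,w$ lie in the relative interiors of complementary faces. Then $F_A$ is locally linear in $u$. Its determinant is that of the compression of $A$ to the span of the face of $z$, and the sign of this determinant, if nonzero, is the index.

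We call $(A,q)$ *essential* if it has a block of nonzero index. By (b), the essential pairs form an open set. The property is unaffected by multiplying $A$ or $q$ by a positive number. For nonsingular $A$, the identity

$$A^{-1}w-z=-A^{-1}(Az-w) \tag{2.1}$$

shows that $(A,q)$ is essential on $S$ if and only if $(A^{-1},-A^{-1}q)$ is essential on $S^*$.

A change of basis $T$ replaces $S,A,q$ by $T^{-1}S,\ T^TAT,\ T^Tq$. It preserves solutions and indices: an orthogonal $T$ conjugates $F_A$, and a positive definite $T$ can be deformed to the identity. Coordinates are called *normal* if $e_1\in\operatorname{int}S\cap\operatorname{int}S^*$.

Finally, $S$ has *property* (Z) if there is a nonempty open set of $J$-matrices of degree zero for which (1.1) has at least two solutions for every $q\ne0$.

## 3. Preliminary results

**LEMMA 3.1.** *If $A\in J$, $\deg A=0$, and $(A,q)$ is essential for all $q\neq0$, then $S$ has property* (Z).

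*Proof.* By compactness of the unit sphere, all matrices near $A$ satisfy the same hypotheses. A block of nonzero index and the rest of the solution set have opposite indices, so both are nonempty. ∎

**LEMMA 3.2.** *Let $n\ge2$ and $e\in\operatorname{int}S^*$. There are normal coordinates with $z_1=\langle e,z\rangle$ such that*

$$(z,w)\in N,\ z\ne0,\ w\ne0\quad\Longrightarrow\quad z_2>0\ \text{ or }\ w_2>0. \tag{3.1}$$

*Proof.* Let $P$ be an exposed point of the compact base $K=\{z\in S:\langle e,z\rangle=1\}$. Choose a linear functional $\ell$ which vanishes at $P$ and is positive on the rest of $K$. Take $c\in K\cap\operatorname{int}S$, and scale $\ell$ so that $\ell(c)=1$.

There is an $r>0$ with $\langle w,c\rangle\ge r\|w\|$ on $S^*$. There is then a $\delta\in(0,1)$ such that $z\in K$ and $\ell(z)\le\delta$ imply $\|z-P\|<r$. As a basis take $(1-\delta)P+\delta c$, then $c-P$, and then a basis of $e^\perp\cap\ker\ell$. These coordinates are normal, with $z_1=\langle e,z\rangle$ and $z_2=\ell(z)-\delta z_1$.

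If $(z,w)\in N$, $z\in K$, $z_2\le0$ and $w\ne0$, then

$$w_2=\langle w,c-P\rangle=\langle w,c\rangle-\langle w,P-z\rangle>0 .$$

This proves (3.1). ∎

In normal coordinates satisfying (3.1), compactness gives a $\kappa\in(0,1]$ such that

$$z_1\ge\kappa\|z\|\ \text{ on }S,\qquad w_1\ge\kappa\|w\|\ \text{ on }S^*, \tag{3.2}$$

$$z_2\ge\kappa\|z\|\quad\text{or}\quad w_2\ge\kappa\|w\|\qquad\text{for each }(z,w)\in N. \tag{3.3}$$

These conditions are symmetric in $S$ and $S^*$.

**LEMMA 3.3.** *Let $n\ge3$, assume* (3.2) *and* (3.3), *and put*

$$\alpha=2/\kappa^2,\qquad Mz=\alpha z_2e_1-z_3e_3 .$$

*Then $(M,q)$ is essential for every $q\ne0$ with $q_2=0$.*

*Proof.* Write $p=-q$, so that solutions satisfy $w=Mz+p$ and $w_2=0$. If $w\ne0$, then (3.3) gives $z_2\ge\kappa\|z\|$, and hence

$$-\langle p,z\rangle=\alpha z_1z_2-z_3^2\ge\|z\|^2 .$$

Thus a solution with $w\neq0$ has $\|z\|\le\|p\|$, and it has $z=0$ if $p\in S^*$.

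Suppose first that $p_j\ne0$ for some $j\ge4$. Along the path $p+se_1$, $s\ge0$, every solution has $w_j\ne0$. The solutions are therefore bounded on bounded intervals of $s$. For large $s$ we have $p+se_1\in\operatorname{int}S^*$, and the only solution has $z=0$. By (b), the whole solution set at $s=0$ has index $1$.

Now let $p=p_1e_1+p_3e_3$. If $p_3=0<p_1$, then $(0,p)$ is a block of index $1$. Otherwise, after reversing the third basis vector if necessary, $p$ lies in the convex set

$$H=\{p_1e_1+p_3e_3:\ p_3>0,\ \text{ or }\ p_3=0>p_1\}.$$

For $p\in H$, let $C_p$ be the set of solutions with $w_3>0$. On $C_p$ we have $z_1w_1+z_3w_3=0$, so (3.2) gives $-z_3\ge\kappa z_1\ge\kappa^2\|z\|$. Consequently

$$w_3=p_3-z_3\ge p_3+\kappa^2\|z\| .$$

Suppose that $w_3\to0$ along a sequence of such solutions whose vectors $p$ converge to $\bar p\in H$. Then $\bar p_3=0$, $z\to0$ and $w\to\bar p=\bar p_1e_1$. This is impossible, because $\bar p_1<0$ and $w\in S^*$.

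Thus, over any segment in $H$, the sets $C_p$ form a compact family, which is open in the set of all solutions. For small $\delta>0$ the vector $p=e_1+\delta e_3$ lies in $H\cap\operatorname{int}S^*$, and there $C_p=\{(0,p)\}$. By (b), every $C_p$ has index $1$. ∎

**LEMMA 3.4.** *Split the coordinates as $z=(z',z'')$. Suppose that the subspace $z''=0$ meets $\operatorname{int}S$, and let $S'$ be the section of $S$ by it. If $A'\in J(S')$, then*

$$\Psi(z,w)=(A'z'-w',\ z'')$$

*vanishes on $N(S)$ only at the origin, and $\deg\Psi=\deg A'$. If $D$ is diagonal with entries $\pm1$, then for large $\mu$ the matrix $A'\oplus\mu D$ lies in $J(S)$ and has degree $\det D\cdot\deg A'$.*

*Proof.* For $0\le s\le1$ put $S_s=\{(z',z''):(z',sz'')\in S\}$. The subspace $z''=0$ meets the interior of each $S_s$ and cuts out the section $S'$.

At a zero of $\Psi$ on $N(S_s)$ we have $z''=0$ and $(z',w')\in N(S')$, whence $z'=w'=0$. Then $w\in S_s^*$ is orthogonal to an interior point of $S_s$, so $w=0$.

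The cones $S_s$ vary continuously in the sense of set convergence. Indeed, limits of points of $S_s$ as $s\to s_0$ lie in $S_{s_0}$. Conversely, the points with $(z',s_0z'')\in\operatorname{int}S$ are dense in $S_{s_0}$, and each lies in $S_s$ for $s$ near $s_0$. Hence $\Pi_{S_s}(u)$ is continuous in $(s,u)$ [11, Chapter 4].

At $s=0$ the cone is the product of $S'$ and a vector space, and $\Psi$ becomes $F_{A'}\times\mathrm{id}$. This gives $\deg\Psi=\deg A'$. The last assertion follows from $\mu Dz''-w''=\mu D(z''-\mu^{-1}Dw'')$. ∎

In normal coordinates write $\bar w=(w_2,\dots,w_n)$, and similarly for $z$. Let $b\in R^n$, and let $B$ be an $(n-1)\times n$ matrix. We call $(b,B)$ *admissible* if $b^Tz\neq0$ whenever

$$(z,w)\in N,\qquad z\ne0,\qquad \bar w=Bz. \tag{3.4}$$

Let $A(\lambda)$ be the matrix with first row $\lambda b^T$ and remaining rows $B$.

**LEMMA 3.5.** *If $(b,B)$ is admissible, there is a $\lambda_0>0$ such that* (3.4) *implies $\|w\|<\lambda_0|b^Tz|$. For $\lambda\ge\lambda_0$ we have $A(\lambda)\in J$ and $\deg A(\lambda)=1+i$, where $i$ is the index of the compact solution set of*

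$$(b^Tz,\ Bz-\bar w)=-e_1 .$$

*Proof.* The solutions of (3.4) with $\|z\|=1$ form a compact set, since $w_1=-\langle\bar z,\bar w\rangle/z_1$. This gives $\lambda_0$, and also a bound $|b^Tz|\ge c\|z\|$ with $c>0$ under (3.4). In particular $A(\lambda)\in J$ for $\lambda\geq\lambda_0$.

Consider the equations $\lambda b^Tz-sw_1=-1$, $Bz=\bar w$, for $0\le s\le1$. A solution with $z\ne0$ has $0\le sw_1<\lambda|b^Tz|$. Hence $b^Tz<0$ and $\frac12<\lambda|b^Tz|\le1$. These solutions therefore form a compact family, open in the set of all solutions. At $s=0$ there are no others, and rescaling shows that their index is $i$. At $s=1$ the only other solution is $(0,e_1)$, which has index $1$. ∎

We call $1+i$ the *degree* of the pair $(b,B)$.

Let $L^n=\{z:z_1\ge\|\bar z\|\}$ be the Lorentz cone, and let $R=\operatorname{diag}(1,-1,\dots,-1)$. A pair in $N(L^n)$ with $z\ne0$ has $w=\mu Rz$, where either $\mu=0$, or $\mu>0$ and $z\in\partial L^n$.

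Call $A$ *generic* if $RA$ has distinct nonzero eigenvalues and no eigenvector in $\partial L^n$. Such matrices are dense: first perturb the spectrum of $RA$, and then conjugate it by a matrix near $I$. A real eigenvalue is called *inner* if it has an eigenvector in $\operatorname{int}L^n$.

**LEMMA 3.6.** *Let $A$ be generic, and let $\mu_1>\mu_2>\cdots$ be the real eigenvalues of $RA$. Then $A\in J(L^n)$ and*

$$\deg A=\sum(-1)^{i-1},$$

*the sum being over those $i$ for which $\mu_i$ is positive and inner.*

*Proof.* Put $A_s=A-sR$ for $s\ge0$. By the description of $N(L^n)$, we have $A_s\in J$ unless $s$ is an inner eigenvalue. As $s\to\infty$, $A_s/s$ tends to $-R$. This is a $J$-matrix of degree zero, since $(-R,e_1)$ has no solution.

Let $\mu_i>0$ be inner, with eigenvector $v\in\operatorname{int}L^n$. Choose $q$ outside the range of $A_{\mu_i}$, with its sign fixed so that

$$A_s^{-1}q=\frac{c\,v}{\mu_i-s}+O(1),\qquad c>0 .$$

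For $s$ just below $\mu_i$ this is a solution of index $\operatorname{sgn}\det A_s$. For $s$ just above $\mu_i$ it is not a solution.

All other solutions have $w\neq0$, and so $z\in\partial L^n$. They stay bounded as $s\to\mu_i$, since otherwise a normalised limit would give an eigenvector in $\partial L^n$. By (b), their total index does not change at $\mu_i$.

Finally, $\det A_s=-\det(sI-RA)$ has sign $(-1)^{i-1}$ just below $\mu_i$. Adding the jumps gives the formula. ∎

## 4. Solvability of problems of degree zero

**THEOREM 4.1.** *Every proper cone in $R^n$, $n\ge4$, has property* (Z).

*Proof.* Use the coordinates of Lemma 3.2, and put $\alpha=2/\kappa^2$. For $\lambda\ge1$ define

$$A=\begin{bmatrix}0&\alpha\lambda\\ (\alpha\lambda)^{-1}&0\end{bmatrix}\oplus\begin{bmatrix}-\lambda&0\\0&-\lambda^{-1}\end{bmatrix}\oplus I_{n-4}.$$

Then $\det A=-1$, and $A^{-1}$ is obtained by interchanging the third and fourth diagonal entries.

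We first compute the degree. By (3.2),

$$z^TAz\ge\lambda\|z\|^2\quad\text{if }z\in S,\ z_2\ge\kappa\|z\|,$$

$$w^TA^{-1}w\ge\lambda\|w\|^2\quad\text{if }w\in S^*,\ w_2\ge\kappa\|w\|.$$

The vector $p=e_1-(\alpha\lambda)^{-1}e_2$ satisfies $Ap=-p$. For large $\lambda$ it lies in $\operatorname{int}S\cap\operatorname{int}S^*$. Let $s\in\{0,1\}$, and suppose that $(z,w)\in N$ satisfies

$$w=Az+sp,\qquad\text{equivalently}\qquad z=A^{-1}w+sp .$$

Apply (3.3). In its first case, $0=\langle z,w\rangle\ge\lambda\|z\|^2$. In its second, $0=\langle z,w\rangle\ge\lambda\|w\|^2$. So the only solutions are $(0,sp)$ and $(sp,0)$. Taking $s=0$ gives $A\in J$, and taking $s=1$ gives

$$\deg A=1+\operatorname{sgn}\det A=0 .$$

We next show that, for large $\lambda$, the pair $(A,q)$ is essential for all $q\ne0$. If not, there are $\lambda_k\to\infty$, corresponding matrices $A_k$, and unit vectors $q^k\to q$ such that no $(A_k,q^k)$ is essential. We have

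$$A_k/\lambda_k\to M,\qquad A_k^{-1}/\lambda_k\to M',$$

where $M$ is the matrix of Lemma 3.3 and $M'w=\alpha w_2e_1-w_4e_4$.

If $q_2=0$, then $(M,q)$ is essential by Lemma 3.3. Hence so is $(A_k,q^k)$ for large $k$, a contradiction.

If $q_2\ne0$, then $-A_k^{-1}q^k/\lambda_k$ tends to $-M'q$. This vector is nonzero, and its second coordinate is zero. Apply Lemma 3.3 to $S^*$, with the third and fourth coordinates interchanged. It shows that $(M',-M'q)$ is essential on $S^*$. Hence so is $(A_k^{-1},-A_k^{-1}q^k)$ for large $k$, and (2.1) gives a contradiction again.

Lemma 3.1 completes the proof. ∎

We now turn to dimension three, where the answer depends on the cone.

**THEOREM 4.2.** *There is a cone in $R^3$ with five facets which has property* (Z).

*Proof.* For small $\varepsilon>0$, let $K$ be the convex pentagon with vertices

$$P_1=(2-\varepsilon,-1),\quad P_2=(\tfrac32,2+\varepsilon),\quad P_3=(-2+\varepsilon,2+\varepsilon),$$

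$$P_4=(-2+\varepsilon,-2-\varepsilon),\quad P_5=(0,-2-\varepsilon).$$

Let $S=\{t(1,P):t\ge0,\ P\in K\}$ and

$$A=\begin{bmatrix}10&0&0\\0&-2&1\\0&-1&-2\end{bmatrix}.$$

Then $A(1,P)=(10,-V(P))$, where $V(x,y)=(2x-y,x+2y)$ commutes with rotations. The quadratic form of $A$ takes the value $10-2\|P\|^2$ at $(1,P)$.

A nonzero solution for $q=0$ requires a point $P\in K$ with $\|P\|^2=5$ at which $V(P)$ is an outer normal. The nonzero solutions for $q=-e_1$ correspond exactly to such points with $\|P\|^2>5$. We list the candidates.

- The vertices $P_1,P_5$, and the side joining them, lie in the disc $\|P\|^2<5$.
- On the side $P_1P_2$ the only candidate tends to $(143/74,-22/37)$ as $\varepsilon\to0$, and so lies in that disc.
- On a side along $y=c$ the only candidate is $(c/2,c)$, of squared norm $5c^2/4$. The left and bottom sides are treated by rotation. Thus the top and bottom sides each give a point with $\|P\|^2>5$, while the point on the left side has $\|P\|^2<5$.
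- The vertices $P_2,P_3,P_4$ have $\|P\|^2>5$. At each of them $V(P)$ is interior to the normal cone.

Hence $A\in J$. The three vertex solutions have index $-1$. On the basis $(1,0,c),(0,1,0)$, the bilinear form of $A$ has determinant $5(c^2-4)$, so the two side solutions have index $1$. Including the zero solution, we obtain $\deg A=1+2-3=0$.

Now let $p=-q$ be a unit vector. On the side $y=c$ we seek a solution $z=(t,x,ct)$, $w=\mu(c,0,-1)$. The equation $w=Az+p$ gives

$$t=\frac{2\langle p,(1,-c/2,c)\rangle}{5(c^2-4)},\qquad x=\frac{ct+p_2}{2},\qquad \mu=\frac{5ct+p_2}{2}-p_3 .$$

Take $c=2+\varepsilon$, and suppose that $\langle p,(1,-1,2)\rangle>0$. As $\varepsilon\to0$ we have $t\to+\infty$, $x/t\to1$ and $\mu/t\to5$. So for small $\varepsilon$ we obtain a solution of index $\pm1$ in the relative interior of the top facet. By rotation, the left facet supplies such a solution if $\langle p,(1,-2,-1)\rangle<0$, and the bottom facet does so if $\langle p,(1,1,-2)\rangle>0$.

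At $P_1$ take $z=t(1,P_1)$, with

$$t=-\frac{\langle p,(1,P_1)\rangle}{10-2\|P_1\|^2}.$$

If $\langle p,(1,2,-1)\rangle<0$, then $t\to+\infty$ and $w/t\to(10,-5,0)$. The direction $(1,0)$ lies strictly between the limiting outer normals $(1,-2)$ and $(6,1)$ at $P_1$. So for small $\varepsilon$ this is a solution of index $1$.

All four conclusions hold uniformly for $p$ in compact subsets of the respective open half-spaces. The four vectors defining these half-spaces span $R^3$, and

$$2(1,-1,2)+6(1,1,-2)=3(1,-2,-1)+5(1,2,-1).$$

Thus the half-spaces cover the unit sphere. For small $\varepsilon$ every $(A,q)$ with $q\ne0$ is therefore essential, and Lemma 3.1 applies. ∎

**THEOREM 4.3.** *For every generic matrix of degree zero on $L^3$, there is a $q$ for which* (1.1) *has no solution. In particular, $L^3$ does not have property* (Z).

*Proof.* Write $L=L^3$ and $r=Rq$. Zero is a solution exactly when $-r\in L$. Any other solution satisfies

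$$(RA-\mu I)z=r,\qquad z\in L,\qquad \mu\ge0,\qquad z\in\partial L\ \text{ if }\mu>0. \tag{4.1}$$

By Lemma 3.6, either there is no positive inner eigenvalue, or there are exactly two and they are consecutive.

Suppose there are two, $a>b>0$, with eigenvectors $v,v'\in\operatorname{int}L$. Choose $f\in\operatorname{int}L$. If the third eigenvalue is positive, its eigenline meets $L$ only at zero, and we choose $f$ orthogonal to this line. Scale so that $\langle f,v\rangle=\langle f,v'\rangle=1$, and take $r=v-v'$. Then $-r\notin L$, and (4.1) is inconsistent for $\mu=a,b$. For other $\mu\geq0$,

$$z\in\frac{v}{a-\mu}-\frac{v'}{b-\mu}+\ker(RA-\mu I).$$

If $b<\mu<a$, the kernel is zero and $z\in\operatorname{int}L$, which (4.1) forbids. If $\mu\notin[b,a]$, then

$$\langle f,z\rangle=\frac{b-a}{(a-\mu)(b-\mu)}<0,$$

so $z\notin L$.

Suppose next that there is no positive inner eigenvalue. If some $a<0$ is inner, with eigenvector $v\in\operatorname{int}L$, take $r=v$. Then $-r\notin L$. A solution of (4.1) would give an eigenvector $z+v/(\mu-a)\in\operatorname{int}L$ with eigenvalue $\mu\geq 0$, which is impossible.

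It remains to treat the case in which no eigenvector lies in $L$. Let $v_i$ be an eigenvector for $\mu_i$, and take $r=\pm v_i$. A solution must then have $\mu=\mu_j$ for some $j\neq i$, and

$$z\in\pm v_i/(\mu_i-\mu_j)+\operatorname{span}v_j .$$

We are done if there is only one real eigenvalue, so let there be three. For $i\ne j$, all nonzero vectors of $L\cap\operatorname{span}(v_i,v_j)$ have nonzero $v_i$-coefficients of one sign. Otherwise $L$ would contain a nonzero multiple of $v_j$.

Suppose that all four choices $r=\pm v_1,\pm v_3$ are solvable. Since $\mu_1$ and $\mu_3$ are the extreme eigenvalues, there are then nonzero vectors $z^{ij}\in L\cap\operatorname{span}(v_i,v_j)$ with the following properties. The $v_1$-coefficients of $z^{12}$ and $z^{13}$ have opposite signs, and so do the $v_3$-coefficients of $z^{23}$ and $z^{13}$. A positive combination of these three vectors is a nonzero multiple of $v_2$ in $L$, a contradiction. ∎

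**REMARK 4.4.** For $n\le2$ every proper cone is linearly isomorphic to the orthant. Solvability for all $q$ then implies nonzero degree, trivially for $n=1$ and by [10] for $n=2$. Hence *some* proper cone in $R^n$ has property (Z) if and only if $n\ge3$, and *every* proper cone in $R^n$ has it if and only if $n\ge4$.

## 5. The degrees common to all cones

**THEOREM 5.1.** *Let $S$ be a proper cone in $R^n$. Every integer $d$ with*

$$-\lfloor n/2\rfloor\le d\le\lceil n/2\rceil$$

*is the degree of a matrix in $J(S)$. For $S=L^n$ no other degree occurs.*

*Proof.* The last assertion follows from Lemma 3.6, because generic matrices are dense and the degree is locally constant.

For the first, we prove the following claim by induction on $k$.

*For every proper cone $S\subset R^{2k-1}$ and every $e\in\operatorname{int}S^*$, there are normal coordinates with $z_1=\langle e,z\rangle$ and an admissible pair of degree $k$.*

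For $k=1$ take $b=1$. Now let $S\subset R^{2k+1}$, and choose coordinates by Lemma 3.2. Apply the claim to the section $S'$ by the subspace $z_2=z_3=0$, with the functional $z_1$. We obtain a new basis of this subspace and an admissible pair $(b',B')$ of degree $k$.

Use this basis in place of $e_1,e_4,\dots,e_n$. This does not alter $z_1,z_2$ or $w_2$, so (3.1) still holds. The new $e_1$ is interior to $S$, since it is interior to a section that meets $\operatorname{int}S$. Thus the coordinates remain normal. Choose $\kappa$ as in (3.2) and (3.3). Let $\lambda_0$ be given by Lemma 3.5 for $(b',B')$, and put $\lambda=\lambda_0/\kappa$.

Write $z'=(z_1,z_4,\dots,z_n)$, define $w'$ likewise, and let $\bar w'=(w_4,\dots,w_n)$. For $0\le s\le1$ and $\nu\ge0$ define

$$\Phi_{s,\nu}(z,w)=\big(z_2,\ \ \lambda b'^Tz'-\omega_s,\ \ -z_3-\nu w_3,\ \ B'z'-\bar w'\big),$$

where $\omega_s=(1-s)w_2+sw_1$. Consider the closed cone

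$$N_0=\{(z,w)\in N:w_2\ge\kappa\|w\|\}.$$

By (3.3), it contains every pair in $N$ with $z\ne0$ and $z_2\le0$. On $N_0$ we have $\kappa\|w\|\le\omega_s\le\|w\|$.

The map $\Phi_{s,0}$ vanishes on $N_0$ only at the origin. Indeed, at a zero we have $z_2=z_3=0$ and $(z',w')\in N(S')$. If $z'\neq0$, Lemma 3.5 gives the contradiction

$$\lambda|b'^Tz'|=\omega_s\le\|w\|\le\|w'\|/\kappa<\lambda|b'^Tz'| .$$

So $z=0$. Then $\omega_s=0$, and hence $w=0$. By compactness there are $c,\nu_0>0$ such that

$$\|\Phi_{s,\nu}(z,w)\|\ge c(\|z\|+\|w\|)\qquad\text{on }N_0,\quad 0\le s\le1,\quad 0\le\nu\le\nu_0. \tag{5.1}$$

Now put

$$b=e_2,\qquad Bz=(\lambda b'^Tz',\ -z_3/\nu_0,\ B'z').$$

The map $(b^Tz,\ Bz-\bar w)$ is $\Phi_{0,\nu_0}$ with its third component divided by $\nu_0$. By (5.1), the pair $(b,B)$ is admissible.

Every solution of $\Phi_{s,\nu}=-e_1$ has $z_2=-1$, and so lies in $N_0$. By (5.1) and (b), the total index of these solutions does not depend on $s$ and $\nu$ in the stated ranges. At $(s,\nu)=(1,0)$, interchange the first two components and change the sign of the third. This produces the map $\Psi$ of Lemma 3.4 for the matrix with first row $\lambda b'^T$ and remaining rows $B'$. The two orientation changes cancel, so the index is $k$. By Lemma 3.5, $(b,B)$ has degree $k+1$. This proves the claim.

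Finally, let $d\ne0$ lie in the stated range. Take a section of $S$ of dimension $2|d|-1$ through an interior point. By the claim it carries a $J$-matrix of degree $|d|$. Lemma 3.4 then gives degree $d$ on $S$, on choosing $\det D=\operatorname{sgn}d$. This choice is possible because the section has positive codimension when $d<0$. For $d=0$ take $A=-I$ in normal coordinates. It belongs to $J$, and $(-I,e_1)$ has no solution. ∎

**REMARK 5.2.** The map $F_A$ is Lipschitz in $u$. By Rademacher's theorem and the area formula, for almost every $q$ all solutions are isolated and have index $\pm1$. Theorem 5.1 therefore gives, on every proper cone in $R^n$, an open set of $J$-matrices for which (1.1) is always solvable and has at least $\lceil n/2\rceil$ solutions for almost every $q$.

The test of [9] recognises only one of the at least $n+1$ degrees present on any proper cone. For $n\ge4$, Theorem 4.1 shows that recognising all the nonzero ones still leaves an open set of always solvable problems undetected.
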